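# The Price of Unforeseen Arrivals in the Contextual Combinatorial Volatile Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual combinatorial volatile multi-armed bandit (CCV-MAB), some sequences of base arm arrivals are much easier than others. We measure the difficulty of a sequence $\sigma$ by $V(\sigma)$, the minimax regret of a learner that is shown $\sigma$ in advance, and ask how close an online learner can come to it. For a fixed super arm size and Lipschitz expected outcomes on $[0,1]^D$, we give an algorithm whose regret on every sequence is $\tilde O\big((1+V(\sigma))^{(3D+3)/(2D+3)}\big)$. We prove that no online learner achieves a smaller exponent. When only $N_c$ distinct contexts occur, the best possible multiple of $V(\sigma)$ is $\tilde\Theta(N_c^{1/3})$. The algorithm does not know $V(\sigma)$. It discretizes the context space adaptively and treats a cell pessimistically until that cell has been available for long enough. In contrast, the optimistic algorithm ACC-UCB can incur regret $\tilde\Omega(V(\sigma)^{D+1})$.

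## 1 INTRODUCTION

In a multi-armed bandit (MAB), a learner repeatedly chooses among arms with unknown rewards and learns only about the arms it chooses [Lai and Robbins, 1985]. The usual way to balance learning against earning is optimism: an uncertain arm is valued at an upper confidence bound (UCB) [Auer et al., 2002a].

Three extensions of this model concern us. In the contextual MAB, side information indicates which arms are similar [Slivkins, 2014]. In the combinatorial MAB, several base arms are chosen together [Chen et al., 2013]. In the sleeping or volatile MAB, the available arms change over time [Kleinberg et al., 2010]. CCV-MAB combines all three [Chen et al., 2018, Nika et al., 2020]. A typical application is to choose $K$ crowd workers from those currently online.

Regret in CCV-MAB is defined for a fixed sequence of arrivals, and the ACC-UCB algorithm of [Nika et al., 2020] is designed to benefit when that sequence is benign. Each sequence $\sigma$ has an exact measure of difficulty, namely its own minimax regret $V(\sigma)$. We ask whether one learner can attain $V(\sigma)$ on all sequences without seeing the arrivals in advance.

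It cannot, even for $K=1$ and $D=1$. Up to logarithmic factors, the best possible guarantee is $(1+V(\sigma))^\gamma$, where

$$\gamma=\frac{3D+3}{2D+3}.$$

This exponent equals $6/5$ in one dimension and is below $3/2$ in every dimension.

**Contribution and Comparison with the Related Works**

The closest work is [Nika et al., 2020], which bounds the regret of ACC-UCB by $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$ for an approximate optimality dimension $\bar D\le D$. The contextual zooming bounds of [Slivkins, 2014] also improve on favorable arrivals. Neither bound is compared with the minimax regret of the individual sequence. Table 1 summarizes our results for that comparison.

Table 1: Regret on a sequence with minimax regret $V\ge1$.

| Learner | Contexts in $[0,1]^D$ | $N_c$ distinct contexts |
|---|---|---|
| This work, on every sequence | $\tilde O(V^\gamma)$ | $\tilde O(N_c^{1/3}V)$ |
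| Any online learner, on some sequence | $\tilde\Omega(V^\gamma)$ | $\tilde\Omega(N_c^{1/3}V)$ |
| ACC-UCB, on some sequence | $\tilde\Omega(V^{D+1})$ | $\tilde\Omega(N_cV)$ |

The value of seeing the inputs in advance is the subject of transductive online classification [Ben-David et al., 1997], where the largest gap in mistake bounds is quadratic [Chase et al., 2025]. For dying experts, knowing the order of death saves a logarithmic factor [Shayestehmanesh et al., 2019]. These works compare two worst cases over sequences. Such a comparison would miss our effect, because the worst-case Lipschitz lower bound already holds for a fixed arm set [Bubeck et al., 2011]. In mortal bandits, [Tracà et al., 2019] use known lifetimes to explore dying arms less. In our lower bound, the informed learner explores only the arms that are about to leave.

We borrow adaptive discretization from [Kleinberg et al., 2008, Bubeck et al., 2011, Nika et al., 2020]. Pessimistic indices are standard in offline learning [Rashidinejad et al., 2021], and waiting before paying is the rent-or-buy idea [Karlin et al., 1988]. We also use standard testing arguments [Auer et al., 2002b, Tsybakov, 2009]. The main new tools are two lower bounds on $V(\sigma)$ that apply to arbitrary sequences. One accounts for the algorithm's exploration and the other for the opportunities it misses.

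Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 proves the matching bounds. Section 5 treats ACC-UCB, and Section 6 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Base Arms, Outcomes, Super Arms and Rewards

A base arm has a context in $\mathcal X=[0,1]^D$. An *environment* $\nu$ assigns to each context $x$ an outcome distribution on $[0,1]$ with mean $\mu(x)$. Outcomes are independent across arms and rounds. For an arm $y$, we write $\mu(y)$ for the mean at its context.

**Assumption 1.** *$|\mu(x)-\mu(x')|\le\|x-x'\|_2$ for all $x,x'\in\mathcal X$.*

A super arm is a set of $K$ base arms, and its reward is the sum of their outcomes. Sorting is then an exact oracle, so we use exact regret ($\alpha=1$).

**Remark 1.** The results extend to every symmetric expected reward $u$ for which there are $B_1,B_2>0$ with $B_1\|z'-z\|_1\le u(z')-u(z)\le B_2\|z'-z\|_1$ whenever $z\le z'$ coordinatewise. Indeed, the sorted means of the best $K$ arms dominate those of any super arm, so each round's regret changes by a factor in $[B_1,B_2]$.

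Throughout, $c$ and $C$ are positive constants that depend only on $D$ and $K$ and may change from line to line. Tildes hide these constants and powers of $\log T$.

### 2.2 The Learning Problem

An *arrival sequence* $\sigma$ has at most $T$ rounds. Round $t$ offers finitely many base arms, with contexts $x^t_1,\dots,x^t_{M^t}$, where $M^t>K$. Contexts may repeat. The learner sees these contexts, selects a super arm $S^t$, and observes its $K$ outcomes. Define

$$\mathrm{reg}_t=\max_{|S|=K}\sum_{m\in S}\mu(x^t_m)-\sum_{m\in S^t}\mu(x^t_m),\qquad R(\pi,\nu,\sigma)=\mathbb E\sum_t\mathrm{reg}_t,$$

where $\pi$ is the possibly randomized learner.

**Definition 1.** *The minimax regret of $\sigma$ is $V(\sigma)=\inf_\pi\sup_\nu R(\pi,\nu,\sigma)$.*

In this definition $\pi$ is chosen after $\sigma$. An *online* learner is chosen knowing only $D$, $K$ and $T$. We abbreviate $V(\sigma)$ to $V$.

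The *inversion* of a super arm $S$ is $\iota(S)=\max_{y\notin S}\mu(y)-\min_{y\in S}\mu(y)$, where $y$ ranges over available arms. Exchanging selected and unselected arms gives

$$\iota(S^t)_+\le\mathrm{reg}_t\le K\,\iota(S^t)_+.\tag{1}$$

If at least $K$ available arms have mean at least $1/2$, exchanging also gives

$$\mathrm{reg}_t\ge\sum_{y\in S^t}\big(1/2-\mu(y)\big)_+.\tag{2}$$

Our testing arguments use Bernoulli outcomes, for which

$$\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b)\big)\le\tfrac{16}{3}(a-b)^2\quad\text{when }b\in[1/4,3/4].\tag{3}$$

### 2.3 Properties of the Context Space

The *cells* of depth $h$ are the $2^{hD}$ dyadic cubes of side $2^{-h}$, with boundaries assigned so that they form nested partitions of $\mathcal X$. For a cell $Q$, let $3Q$ be the union of the cells of the same depth whose integer coordinates each differ from those of $Q$ by at most 1. Define $5Q$ likewise, with 2 in place of 1. For cells of depth $h$:

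1. A point at $\ell_\infty$-distance less than $2^{-h}$ from $Q$ lies in $3Q$. A point at such a distance from $3Q$ lies in $5Q$.
2. If $x\in Q$ and $x'\in5Q$, then $\|x-x'\|_2\le3\sqrt D\,2^{-h}$.
3. Each point lies in $3Q$ for at most $3^D$ cells $Q$.
4. Every family of cells has a subfamily, of at least $5^{-D}$ times its size, whose sets $5Q$ are disjoint. To find it, group the coordinates modulo 5.

**Definition 2.** *The age $A^t(Q)$ is the number of rounds before $t$ that offer a context in $3Q$. A round forces $Q$ if fewer than $K$ of its arms have contexts outside $5Q$.*

Both notions depend only on $\sigma$. In a round that forces $Q$, every learner observes an outcome in $5Q$. If $P\subseteq Q$ are cells, then $A^t(P)\le A^t(Q)$.

## 3 THE LEARNING ALGORITHM

We call the algorithm *Adaptive Contextual Combinatorial learning with Delayed Optimism* (ACC-DO). Put

$$\Lambda=\lceil D\log(4KT)\rceil,\qquad q_h=\Lambda4^h,\qquad\kappa=8\sqrt D.$$

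A cell $Q$ of depth $h$ is *resolved* once $q_h$ outcomes have been observed in $5Q$. Its estimate is the average of the first $q_h$ of them. The *leaf* of a context $x$ is the largest unresolved cell containing $x$. Resolved cells satisfy $4^h\le KT$, so leaves have depth at most $C\Lambda$. Let $\hat\mu^t(x)$ be the estimate of the parent of the leaf of $x$, or $1/2$ if that leaf is the root.

Every cell starts *closed* and may later be *opened*. An arm whose leaf has depth $h$ receives the index

$$g^t(x)=\begin{cases}\hat\mu^t(x)+\kappa2^{-h}&\text{if the leaf is open,}\\ \hat\mu^t(x)-\kappa2^{-h}&\text{if the leaf is closed.}\end{cases}$$

**Algorithm 1** ACC-DO

> Initialize $n_h=0$ for all $h$. In each round $t$:
>
> 1. Observe the available contexts and find their leaves.
> 2. Examine the closed leaves among them one at a time. If such a leaf $Q$ has depth $h$ and $A^t(Q)\ge10Kq_h(n_h+1)^{2/3}$, open it and increase $n_h$ by one.
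> 3. Select $K$ arms with the largest indices.
> 4. Observe their outcomes and update the resolved cells.

Thus the $j$th cell opened at a given depth must first wait for a time proportional to $j^{2/3}$. If it is resolved during the wait, it is never opened.

## 4 REGRET ANALYSIS

### 4.1 Preliminaries

We begin with the accuracy of the indices.

**Lemma 1.** *There is an event $\mathcal F$ of probability at least $1-1/(KT)$ on which the following holds in every round. If the leaf of $x$ has depth $h$, then $g^t(x)-\mu(x)$ lies in $[0,2\kappa2^{-h}]$ when the leaf is open, and in $[-2\kappa2^{-h},0]$ when it is closed.*

*Proof.* Fix a cell $Q$ of depth $h$. The successive outcomes observed in $5Q$, minus their means, are martingale differences. By the Hoeffding–Azuma inequality, the probability that $Q$ is resolved and the first $q_h$ differences have average larger than $2^{-h}$ in absolute value is at most $2e^{-2\Lambda}$. At most $2(KT)^{D/2}$ cells can be resolved, so a union bound gives the stated probability. By property 2, each estimate is then within $4\sqrt D\,2^{-h}$ of $\mu$ throughout its cell. Apply this to the parent of a leaf. The case of the root is immediate. ∎

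The next lemma shows that, when $V$ is small, few cells can become old without being forced often.

**Lemma 2.** *Let $q=q_h$ and let $\mathcal Q$ be a family of cells of depth $h$. Suppose that each $Q\in\mathcal Q$ has a time $\tau_Q$ such that*

*(i) $A^{\tau_Q}(Q)\ge9Kq+108V\sqrt{Kq}$, and*

*(ii) fewer than $q$ rounds before $\tau_Q$ force $Q$.*

*Then $|\mathcal Q|\le C\Lambda V/\sqrt q$.*

*Proof.* By property 4, we may assume that the cells $Q_1,\dots,Q_n$ have disjoint sets $5Q_i$. Write $\tau_i$ for their times. Fix a learner whose worst-case regret $V'$ on $\sigma$ is less than $V+\sqrt{Kq}/108$. It suffices to prove $n\le C\Lambda V'/\sqrt q$ and let $V'$ decrease to $V$.

**Step 1: environments and a testing inequality.** For $\xi\in\{-1,0,1\}^n$, set

$$\varepsilon=\frac1{27\sqrt{Kq}},\qquad\psi_i(x)=\big(1-2^h\,\mathrm{dist}_\infty(x,3Q_i)\big)_+,\qquad\mu_\xi=\frac12+\varepsilon\sum_i\xi_i\psi_i.$$

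Each $\psi_i$ vanishes outside $5Q_i$. Hence $\mu_\xi$ has Lipschitz constant at most $2\varepsilon2^h\le1$ and takes values in $[1/4,3/4]$. Define

$$a_{t,i}=\max_m\psi_i(x^t_m),\qquad\Psi_{t,i}=\sum_{m\in S^t}\psi_i(x^t_m)\le Ka_{t,i}.$$

With the other coordinates of $\xi$ fixed, let $\mathbb E_\pm$ denote expectation when $\xi_i=\pm1$, and put $I_i(\tau)=\mathbb E_-\sum_{t<\tau}\Psi_{t,i}$. By (3) and the chain rule, the divergence from the first of these laws ($\xi_i=-1$) to the second, on the history before $\tau$, is at most $22\varepsilon^2I_i(\tau)$. Pinsker's inequality gives, for any statistic $Z\in[0,W]$ of that history,

$$I_i(\tau)\le4Kq\quad\Longrightarrow\quad\mathbb E_+Z-\mathbb E_-Z\le W/4.\tag{4}$$

Let $H_t=\{i:a_{t,i}>0\}$ and $k=1+\lceil\max\{4K,8\log(8T)\}\rceil\le C\Lambda$. Call round $t$ *wide* if $|H_t|\ge k$, and *narrow* otherwise. Hoeffding's inequality gives

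$$\mathbb P\{\mathrm{Bin}(k-1,1/2)<K\}\le1/(8T).\tag{5}$$

An *$i$-round* is a narrow round $t<\tau_i$ with $i\in H_t$ that does not force $Q_i$. Its weight is $a_{t,i}$. Call $i$ *light* if its $i$-rounds have total weight less than $q$, and *heavy* otherwise.

**Step 2: light indices.** Include each light index in a set $U$ independently with probability $1/2$. By (5), some realization of $U$ contains at least half of the light indices and has $|H_t\setminus U|\ge K$ in every wide round. Fix it, and take $\xi=-1$ on $U$ and $\xi=0$ elsewhere.

Let $i\in U$. By (i), there are $\ell>8Kq+4V'/\varepsilon$ rounds before $\tau_i$ with $a_{t,i}=1$. Let $Z$ be the sum of $\min\{1,\Psi_{t,i}\}$ over these rounds. If $\xi_i$ is changed to $+1$, each of them has regret at least $\varepsilon(1-\Psi_{t,i})_+$ by (1). Therefore

$$\mathbb E_+Z\ge\ell-V'/\varepsilon\ge3\ell/4.$$

If $I_i(\tau_i)\le4Kq$, then (4) gives $I_i(\tau_i)\ge\mathbb E_-Z\ge\ell/2>4Kq$, a contradiction. So $I_i(\tau_i)>4Kq$.

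The forcing rounds contribute at most $Kq$ to $I_i(\tau_i)$, and so do the $i$-rounds. The wide rounds thus contribute at least $2Kq$. Inequality (2) applies to every wide round under $\mu_\xi$, so $V'\ge2\varepsilon Kq|U|$. There are therefore at most $CV'/\sqrt q$ light indices.

**Step 3: heavy indices.** Now draw the coordinates of $\xi$ independently, with $\mathbb P\{\xi_i=1\}=\mathbb P\{\xi_i=-1\}=p=1/(4k)$.

For a heavy $i$, let $\mathcal T_i$ be the shortest initial segment of its $i$-rounds with weight at least $q$. Its weight is at most $2q$. Call $t\in\mathcal T_i$ *clean for $i$* if $\xi_j=0$ for all $j\in H_t\setminus\{i\}$. This has probability at least $1/2$. Let $W_i$ be the total weight of the clean rounds.

Let $\mathcal G_i$ be the event that every wide round has at least $K$ indices $j\in H_t\setminus\{i\}$ with $\xi_j\ge0$. Neither $W_i$ nor $\mathcal G_i$ depends on $\xi_i$, and (5) gives

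$$\mathbb E[W_i\mathbf 1_{\mathcal G_i}]\ge q/2-2q/8=q/4.\tag{6}$$

On $\mathcal G_i$, assign to $i$ the charge

$$\chi_i=\begin{cases}\varepsilon\sum_{t\text{ clean for }i}(a_{t,i}-\Psi_{t,i})_+&\text{if }\xi_i=1,\\[2pt] \varepsilon\sum_{t\text{ clean for }i\text{, or wide}}\Psi_{t,i}&\text{if }\xi_i=-1.\end{cases}$$

In all other cases set $\chi_i=0$. The charges sum to at most the regret, for the following reasons.

- A narrow round is charged by at most one index $i$. If $\xi_i=1$, the optimal sum of means is at least $K/2+\varepsilon a_{t,i}$, while the selected sum is $K/2+\varepsilon\Psi_{t,i}$. If $\xi_i=-1$, then (2) applies because the round does not force $Q_i$.
- If a wide round is charged, some $\mathcal G_i$ holds. Then (2) covers all charges of that round together.

Fix the other coordinates of $\xi$ so that $\mathcal G_i$ holds. We claim that $\mathbb E_+\chi_i+\mathbb E_-\chi_i\ge\varepsilon W_i/2$. This is immediate if $\mathbb E_-\sum_{t\text{ wide}}\Psi_{t,i}\ge Kq$, because $W_i\le2q$.

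Otherwise, let $\tau=1+\max\mathcal T_i$. The forcing rounds, the wide rounds and $\mathcal T_i$ contribute at most $Kq$, $Kq$ and $2Kq$ to $I_i(\tau)$. So (4) applies to $Z=\sum_{t\text{ clean for }i}\min\{a_{t,i},\Psi_{t,i}\}$, and

$$\mathbb E_+\chi_i+\mathbb E_-\chi_i\ge\varepsilon(W_i-\mathbb E_+Z+\mathbb E_-Z)\ge3\varepsilon W_i/4.$$

This proves the claim. By (6), each heavy index has expected charge at least $p\varepsilon q/8$. There are therefore at most $CkV'/\sqrt q$ heavy indices. ∎

The last lemma limits how often a better choice can be hidden entirely in young cells. For $w\in(0,1]$, let $h(w)\ge1$ be the least $h$ with $2^{-h}\le w/(8\kappa)$.

**Lemma 3.** *Fix $\mu$, $w\in(0,1]$, $h=h(w)$ and $\ell\ge4^h$. Call round $t$ hidden if it has a super arm $S$ such that*

*(i) $\iota=\iota(S)$ lies in $(w,2w]$, and*

*(ii) every available $y\notin S$ with $\mu(y)\ge\min_{z\in S}\mu(z)+\iota/2$ lies in a depth-$h$ cell $P$ with $A^t(P)<\ell$.*

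*Then at most $CV\sqrt{\ell h}$ rounds are hidden.*

*Proof.* For each cell $P$ of depth $h$, let $\psi_P(x)=(1-2^h\,\mathrm{dist}_\infty(x,P))_+$. Draw independent variables $\xi_P\sim\mathrm{Ber}(p)$, where $p=1/(2\cdot3^D(K+1))$. For a sufficiently small constant $c_0=c_0(D,K)$, put

$$\varepsilon=\frac{c_0}{\sqrt{\ell h}},\qquad\mu_\xi=\frac12+\frac\varepsilon w\mu-4\varepsilon\max_P\xi_P\psi_P.$$

Since $\varepsilon\le c_02^{-h}\le c_0w$, this function is 1-Lipschitz with values in $[1/4,3/4]$. We show that, under this prior, every learner has expected regret at least $\varepsilon p/16$ in each hidden round. Summing over these rounds proves the lemma.

**Step 1: young cells are hard to test.** Fix a hidden round $t$ and a cell $P$ with $A^t(P)<\ell$. Let $\xi^P$ be $\xi$ with its $P$-coordinate set to 1. The functions $\mu_\xi$ and $\mu_{\xi^P}$ differ only on $3P$, and by at most $4\varepsilon$.

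The log-likelihood ratio of the history through the choice of $S^t$ is therefore a sum of at most $K\ell$ terms. Each has absolute value at most $16\varepsilon$ and, by (3), conditional mean at most $86\varepsilon^2$ under $\xi$. For small $c_0$, Azuma's inequality shows that the sum exceeds 1 with probability at most

$$\exp\big(-h/(8192Kc_0^2)\big)\le\delta:=2^{-hD}/4.$$

Thus every event $E$ determined by $S^t$ satisfies

$$\mathbb P_\xi(E)\le e\,\mathbb P_{\xi^P}(E)+\delta.\tag{7}$$

**Step 2: every choice can be wrong.** Let $S$ witness that $t$ is hidden. With respect to $\mu$, let $a$ be its worst arm and $b$ the best arm outside it. Call a super arm $S'$ *bad* if $\mu(z)-\mu(y)\ge\iota/4$ for some $y\in S'$ and $z\in(S\cup\{b\})\setminus S'$. If $S'$ is not bad, it has two properties.

- Some $y\in S'\setminus S$ has $\mu(y)>\mu(b)-\iota/4$. If $b\in S'$, take $y=b$. Otherwise every member of $S'$ satisfies this inequality. Then $a\notin S'$, so $S'\setminus S$ is nonempty.
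- Some $z\in S\setminus S'$ has $\mu(z)<\mu(a)+\iota/4$. Take $z=a$ if $a\notin S'$, and any member of $S\setminus S'$ otherwise.

Fix such a pair for each $S'$ that is not bad, and let $P(S')$ be the depth-$h$ cell of $y$. Its age is less than $\ell$ by (ii). Moreover, $w/2<\mu(y)-\mu(z)\le2w$, so property 2 shows that $z$ lies outside $3P(S')$.

**Step 3: averaging.** Let $G$ be the event that $\xi_P=0$ whenever $3P$ contains an arm of $S\cup\{b\}$. By property 3, $\mathbb P(G)\ge1/2$. Let $E_0$ be the event that $S^t$ is bad. Let $E_P$ be the event that it is not bad and $P(S^t)=P$.

For $\xi\in G$, a bad choice has regret at least $\varepsilon/4$ under $\mu_\xi$. A choice in $E_P$ has regret at least $4\varepsilon-2\varepsilon$ under $\mu_{\xi^P}$, because $y$ is lowered and $z$ is not. The law of $\xi^P$ is the prior conditioned on an event of probability $p$. Hence, by (7),

$$\mathbb E[\mathrm{reg}_t\mathbf 1_{E_P}]\ge2\varepsilon p\,\mathbb E\big[\mathbf 1_G\,\mathbb P_{\xi^P}(E_P)\big]\ge\frac{\varepsilon p}4\big(\mathbb P(G\cap E_P)-\delta\big).$$

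Summing over the at most $2^{hD}$ cells and adding the contribution of $E_0$ gives $\mathbb E\,\mathrm{reg}_t\ge(\varepsilon p/4)(1/2-1/4)$. ∎

### 4.2 A Regret Bound for Every Arrival Sequence

**Theorem 1.** *For every environment $\nu$ and every sequence $\sigma$ of at most $T$ rounds,*

$$R(\text{ACC-DO},\nu,\sigma)\le C\Lambda^3\,(1+V(\sigma))^{\frac{3D+3}{2D+3}}.$$

*Proof.* Let $n_h$ denote the final value of the counter, and put $\bar n=\max_hn_h$.

**Step 1: the number of open cells.** Put $v=V/\sqrt{q_h}$. When the $j$th cell of depth $h$ is opened, it is unresolved, so fewer than $q_h$ earlier rounds have forced it. If $j^{2/3}\ge108v$, its age is at least

$$10Kq_hj^{2/3}\ge9Kq_h+108V\sqrt{Kq_h}.$$

Lemma 2 therefore gives $n_h\le(108v)^{3/2}+C\Lambda v$. One of these two terms is at least $n_h/2$, and $n_h^{2/3}\le n_h$. In either case,

$$n_h^{2/3}\le C\Lambda v=C\sqrt\Lambda\,V2^{-h}.\tag{8}$$

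**Step 2: exploration.** Work on $\mathcal F$, and write $\iota=\iota(S^t)$. By (1), the rounds with $\iota\le1/(KT)$ contribute at most 1 in total. In any other round, let $a$ be the selected arm of lowest mean, and let $h$ be the depth of its leaf. Call the round *exploratory* if that leaf is open and $\iota\le8\kappa2^{-h}$.

A cell serves as this leaf in at most $q_h$ rounds, since each such round adds an observation in it. By (1) and (8), the exploratory rounds cost at most

$$\sum_hn_hq_h\cdot8K\kappa2^{-h}\le C\Lambda^{5/2}V\bar n^{1/3}.$$

**Step 3: missed opportunities.** In each remaining round, Lemma 1 gives $g^t(a)\le\mu(a)+\iota/4$. Choose a power of two $w$ with $\iota\in(w,2w]$. An unselected arm $y$ with $\mu(y)\ge\mu(a)+\iota/2$ satisfies

$$g^t(y)\le g^t(a)\le\mu(y)-\iota/4.$$

By Lemma 1, its leaf is closed and has side at least $\iota/(8\kappa)$. This leaf therefore contains the depth-$h(w)$ cell of $y$. The leaf failed the opening test in this round, so both cells have age less than

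$$\ell=10Kq_{h(w)}(1+\bar n)^{2/3}.$$

The round is thus hidden in the sense of Lemma 3. That lemma is a deterministic statement valid for every $\ell\ge4^{h(w)}$, so it applies to each realization. Since $2^{h(w)}\le16\kappa/w$ and $h(w)\le C\Lambda$, these rounds cost at most

$$2Kw\cdot CV\sqrt{\ell\,h(w)}\le C\Lambda V(1+\bar n)^{1/3}.$$

There are at most $C\Lambda$ values of $w$. Altogether, on $\mathcal F$,

$$\sum_t\mathrm{reg}_t\le1+C\Lambda^{5/2}V(1+\bar n)^{1/3}.\tag{9}$$

**Step 4: the exponent.** Combining (8) with $n_h\le2^{hD}$ gives $n_h^{2/3+1/D}\le C\sqrt\Lambda\,V$. Hence $\bar n^{1/3}\le(C\sqrt\Lambda\,V)^{D/(2D+3)}$, which we substitute into (9). The complement of $\mathcal F$ adds at most 1 to the expected regret. ∎

This guarantee is compatible with the usual worst-case rate.

**Corollary 1.** *There is an online learner with regret at most $C\Lambda^3\min\{(1+V(\sigma))^\gamma,\ T^{(D+1)/(D+2)}\}$ for all $\nu$ and $\sigma$.*

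*Proof.* Run ACC-DO until the first round $t$ whose observed prefix satisfies $(1+V(\sigma_{\le t}))^\gamma>T^{(D+1)/(D+2)}$. From then on, treat all leaves as open. Since $V$ is nondecreasing along prefixes, Theorem 1 gives the claimed bound for the rounds before the switch.

If the switch occurs, the minimum equals its second term. On $\mathcal F$, each later round has $\iota\le2\kappa2^{-h}$, where $h$ is the leaf depth of the worst selected arm. These rounds cost at most $C\sum_h2^{-h}\min\{T,2^{hD}q_h\}\le C\Lambda T^{(D+1)/(D+2)}$. ∎

Unlike ACC-DO, this variant evaluates $V$, and we do not claim that it is computationally efficient.

### 4.3 Regret When the Set of Contexts is Finite

**Theorem 2.** *If $\sigma$ contains at most $N_c$ distinct contexts, then for every $\nu$,*

$$R(\text{ACC-DO},\nu,\sigma)\le2+C\Lambda^{5/2}N_c^{1/3}V(\sigma).$$

*Proof.* Every opened cell contains an offered context, and cells of equal depth are disjoint. So $\bar n\le N_c$ in (9). ∎

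### 4.4 A Matching Lower Bound

We construct sequences in which new arms first compete with old ones and are then revealed at no cost.

Let $\mathcal Z_1=\{0,1/m,\dots,1\}^D$, and let $\mathcal Y$ be the set of the $m^D$ centers of the cubes of this grid. Choose disjoint groups $G_1,\dots,G_J\subseteq\mathcal Y$ of size $n$. In the version *with departures*, choose $e_j\in G_j$ and put $\mathcal Z_{j+1}=\mathcal Z_j\cup(G_j\setminus\{e_j\})$. In the version *without departures*, put $\mathcal Z_{j+1}=\mathcal Z_j\cup G_j$.

To *offer* a set means to present $K+1$ arms at each of its contexts. An *audition* of $x$ consists of $L$ rounds that offer only $\{x\}$. The sequence begins by auditioning every point of $\mathcal Z_1$. Then, for $j=1,\dots,J$, it has:

1. a *contest* of $\ell$ rounds, each offering $\mathcal Z_j\cup G_j$;
2. an audition of every point of $G_j$.

Its length is $T=L((m+1)^D+Jn)+J\ell$.

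**Lemma 4.** *Without departures, $V\le C(1+\ell/m+J\ell\sqrt{\Lambda/L})$. With departures, the bound increases by at most $CJ\sqrt{\ell\Lambda}$.*

*Proof.* Auditions incur no regret. Except with probability $1/(KT)$, they estimate all the means to within $\eta=\sqrt{\Lambda/L}$. Let $\hat z_j$ be the point of $\mathcal Z_j$ with the best audition, and put $\mu^*_j=\max_{\mathcal Z_j}\mu$. Then $\mu(\hat z_j)\ge\mu^*_j-2\eta$.

Without departures, select $K$ copies of $\hat z_j$ throughout contest $j$. Each round costs at most $K(2\eta+\mu^*_{j+1}-\mu^*_j)$. The increments telescope, and $\mu^*_{J+1}-\mu^*_1\le\sqrt D/(2m)$ by Assumption 1. This gives the first bound.

With departures, the informed learner knows $e_j$. In contest $j$ it runs a fresh copy of UCB1 on the two contexts $\hat z_j$ and $e_j$, selecting $K$ copies of the chosen context and using one outcome as feedback. For two arms with gap $\Delta>0$, UCB1 has regret at most $8\log\ell/\Delta+(1+\pi^2/3)\Delta$ in $\ell$ rounds [Auer et al., 2002a, Theorem 1]. Together with the trivial bound $\ell\Delta$, this is at most $C\sqrt{\ell\Lambda}$. The best available mean is

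$$\max\{\mu^*_{j+1},\mu(e_j)\}\le\max\{\mu(\hat z_j),\mu(e_j)\}+2\eta+\mu^*_{j+1}-\mu^*_j,$$

so the same telescoping completes the proof. ∎

Overlooking a good arm that stays raises the standard for all later contests, and the total rise is bounded. Overlooking a good arm that leaves can happen in every contest. An online learner cannot tell the two kinds apart.

**Theorem 3.** *For every integer $s\ge2$, there is a family of sequences with a common length $T=\Theta(s^{5D+6})$ and with $\Theta(s^{3D})$ distinct contexts, such that*

*(a) every member has $V(\sigma)\le Cs^{2D+3}\sqrt{\log s}$;*

*(b) every online learner has regret at least $s^{3D+3}/16$ on some member, in some Bernoulli environment.*

*Consequently, neither the exponent $\gamma$ in Theorem 1 nor the exponent $1/3$ in Theorem 2 can be reduced.*

*Proof.* Use departures, with $m=s^3$, $J=s^D$, $n=s^{2D}$ and $\ell=L=nm^2$. The family is indexed by $(e_1,\dots,e_J)$. Part (a) follows from Lemma 4, because $\ell/m=J\sqrt\ell=s^{2D+3}$.

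For (b), draw the $e_j$ independently and uniformly from their groups, and set

$$\phi_y(x)=(1-2m\|x-y\|_\infty)_+,\qquad\Delta=\frac1{8m\sqrt K},\qquad\mu=\frac12+\Delta\max_j\phi_{e_j}.$$

This function is 1-Lipschitz. In contest $j$, the context $e_j$ has mean $1/2+\Delta$, and every other available context has mean $1/2$.

Fix $j$ and condition on $(e_i)_{i\ne j}$. The arrivals through contest $j$ do not depend on $e_j$, and no point of $G_j$ is offered before that contest. Consider the history through its end. Write $\mathbb E_y$ for expectation when $e_j=y$, and $\mathbb E_0$ for expectation when the $j$th bump is omitted. Let $N_y$ count the selected arms with context $y$ in this contest. By (3) and Pinsker's inequality,

$$\mathbb E_yN_y\le\mathbb E_0N_y+K\ell\sqrt{\tfrac83\Delta^2\,\mathbb E_0N_y}.$$

Since $\sum_{y\in G_j}N_y\le K\ell$ and $n\ge4$, Jensen's inequality gives

$$\frac1n\sum_{y\in G_j}\mathbb E_yN_y\le K\ell\Big(\frac1n+\frac1{\sqrt{24}}\Big)\le\frac{K\ell}2.$$

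The contest has regret $\Delta(K\ell-N_{e_j})$. The average total regret is therefore at least $JK\ell\Delta/2\ge s^{3D+3}/16$, and some choice of $(e_1,\dots,e_J)$ attains this bound. ∎

## 5 COMPARISON WITH ACC-UCB

We recall the rules of ACC-UCB [Nika et al., 2020], run here with an exact oracle. It uses an $N$-ary tree of partitions whose depth-$h$ cells have diameter at most $d_h=v_1\rho^h$, with parameters $0<v_2\le1\le v_1$ and $0<\rho<1$. A node stores the average $\hat\mu$ of the outcomes collected while it is a leaf. If there are $k$ of them, its radius is $\beta=\sqrt{2\log T/k}$, which is infinite for $k=0$. A leaf splits when $\beta\le d_h$. An arm in a leaf of depth $h\ge1$ has index

$$\min\{\hat\mu+\beta,\ \hat\mu_{\rm parent}+\beta_{\rm parent}+d_{h-1}\}+(1+Nv_1/v_2)d_h.$$

In this section, constants may also depend on the tree parameters.

**Theorem 4.** *For all sufficiently large $m$, there is a sequence with $T=\Theta(m^{3D+2})$, with $\Theta(m^D)$ distinct contexts and with $V(\sigma)\le Cm\sqrt{\log m}$, on which ACC-UCB has regret at least $cm^{D+1}$ in some environment.*

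*Proof.* Use the construction without departures, with $n=1$, $J=m^D$, $\ell=m^2$ and $L=m^{2D+2}$. Lemma 4 gives the bound on $V$.

Let the outcomes be deterministic, with $\mu=1/2-\Delta\max_{y\in\mathcal Y}\phi_y$ and $\Delta=\rho/(4m)$. All sample averages then lie in $[1/2-\Delta,1/2]$. A parent has radius at most $d_{h-1}$, so every index at depth $h\ge1$ lies in

$$[\,1/2-\Delta+d_h,\ 1/2+Cd_h\,].\tag{10}$$

During an audition, the leaf of the auditioned context stays at depth $h$ for at most $\lceil2\log T/d_h^2\rceil$ rounds. Summing over depths shows that afterwards it has $d_h\le C\sqrt{\log T/L}=o(1/m)$. In particular, the root splits before the first contest, and every auditioned context has index at most $1/2+o(1/m)$.

Let $y$ be the new context in a contest, and let $h_0$ be the least depth with $d_{h_0}<1/(2m)$. Then $d_{h_0}\ge2\Delta$. The depth-$h_0$ cell of $y$ contains no other context of the sequence. For large $m$, it needs more than $8m^2\log T>K\ell$ outcomes to split. So the leaf of $y$ has depth at most $h_0$ throughout the contest, and by (10) its index is at least $1/2+\Delta$.

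ACC-UCB therefore selects $K$ copies of the new context in every contest round. Its regret is $JK\ell\Delta=K\rho\,m^{D+1}/4$. ∎

On the same sequence, Theorem 1 bounds the regret of ACC-DO by $\tilde O(m^\gamma)$ in every environment, and $\gamma<3/2$.

## 6 CONCLUSION

We determined how well an online learner in CCV-MAB can compete with the minimax regret of the arrival sequence it actually faces. The optimal exponent is $(3D+3)/(2D+3)$, and delaying optimism attains it. ACC-UCB has exponent at least $D+1$.

The results treat $K$ and $D$ as constants and use exact regret. The benchmark is a worst case over environments, so Theorem 1 complements bounds in terms of $\bar D$ and does not imply them. The sharp dependence on $K$ and the exact logarithmic factors remain open.

## References

[Auer et al., 2002a] Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Mach. Learn.*, 47:235–256.

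[Auer et al., 2002b] Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77.

[Ben-David et al., 1997] Ben-David, S., Kushilevitz, E., and Mansour, Y. (1997). Online learning versus offline learning. *Mach. Learn.*, 29:45–63.

[Bubeck et al., 2011] Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. (2011). X-armed bandits. *J. Mach. Learn. Res.*, 12:1655–1695.

[Chase et al., 2025] Chase, Z., Hanneke, S., Moran, S., and Shafer, J. (2025). Optimal mistake bounds for transductive online learning. arXiv:2512.12567.

[Chen et al., 2018] Chen, L., Xu, J., and Lu, Z. (2018). Contextual combinatorial multi-armed bandits with volatile arms and submodular reward. In *Proc. NeurIPS*.

[Chen et al., 2013] Chen, W., Wang, Y., and Yuan, Y. (2013). Combinatorial multi-armed bandit: General framework and applications. In *Proc. ICML*.

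[Karlin et al., 1988] Karlin, A. R., Manasse, M. S., Rudolph, L., and Sleator, D. D. (1988). Competitive snoopy caching. *Algorithmica*, 3:79–119.

[Kleinberg et al., 2010] Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. *Mach. Learn.*, 80:245–272.

[Kleinberg et al., 2008] Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. In *Proc. STOC*.

[Lai and Robbins, 1985] Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6(1):4–22.

[Nika et al., 2020] Nika, A., Elahi, S., and Tekin, C. (2020). Contextual combinatorial volatile multi-armed bandit with adaptive discretization. In *Proc. AISTATS*, PMLR 108.

[Rashidinejad et al., 2021] Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. In *Proc. NeurIPS*.

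[Shayestehmanesh et al., 2019] Shayestehmanesh, H., Azami, S., and Mehta, N. A. (2019). Dying experts: Efficient algorithms with optimal regret bounds. arXiv:1910.13521.

[Slivkins, 2014] Slivkins, A. (2014). Contextual bandits with similarity information. *J. Mach. Learn. Res.*, 15:2533–2568.

[Tracà et al., 2019] Tracà, S., Rudin, C., and Yan, W. (2019). Reducing exploration of dying arms in mortal bandits. arXiv:1907.02571.

[Tsybakov, 2009] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
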